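# Linear-Quadratic Mean Field Games on Small-World Networks: A Sharp Link Threshold and a Random Continuum Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines continuum limits of scalar linear-quadratic mean field games on hybrid networks over a compact manifold of dimension $p\le3$. Each of $N$ nodes carries an infinite population. A local graph approximating the Laplace-Beltrami operator is combined with $M\to\infty$ independent long-range links, one-way or two-way, whose strengths have a compactly supported Lipschitz density. The long-range drift is attractive or zero, and the horizon is arbitrary outside a discrete set.

The limit depends on the ratio of $M$ to a resistance $R_N$ of the local graph. On lattices, $R_N$ has order $\log N$ for $p=2$ and $N^{1/3}$ for $p=3$. For $M\gg R_N$, the limit is the known forward-backward system in which the local and global operators are added. For $M\asymp R_N$, the links are renormalized by an explicit operator in time.

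If, in addition, a certain critical strength lies inside the range of link strengths, the law of large numbers fails for nondegenerate initial states. This requires agents who want to differ from their neighbors. The equilibrium then converges in law to a random field, which solves a forward-backward system driven by Cauchy noise. For uniform two-way links on a lattice and a single-mode initial state, the terminal amplitude of that mode has an explicit Cauchy limit law.

## 1 Introduction

Mean field game (MFG) theory [1, 2] replaces a large population by a deterministic field to which each agent responds. Graphon MFGs [3] retain this picture on dense networks. At bounded degree, equilibria generally depend on the local structure of the graph [4, 5]. A deterministic field reappears when neighboring populations are coupled by a diffusively scaled graph Laplacian, as in the Laplexion games of Huang and Caines [6].

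Zhang [7] added random long-range links to such a local graph. With at least $\log N$ links per node and a short horizon, the equilibrium converges to the solution of a forward-backward partial differential equation (FBPDE). Its generator is the sum of a local and a global operator, so we call it the *additive system*.

In that regime a long-range link is much weaker than a local edge. In a small-world graph [8, 9], the shortcuts are few and are as strong as the local edges. It is therefore natural to ask how few links the additive system can tolerate, and what replaces it.

This paper answers both questions for the game of [7], with nonnegative long-range drift coefficient $c$. The network has $M\to\infty$ independently placed links with random strengths in $(w_-,w_+)$. The results hold on every manifold of dimension at most three whose local graphs satisfy Assumption 1. On a lattice, let $R_N/M\to\rho$. In the notation of Section 4, put
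$$\mu=-\Big(c+\frac{b^2}{r}Hq_T\Big),\qquad w_*=\frac1{\mu\rho}.$$
Outside a discrete set of horizons, the limits are as follows.

| Regime | Limit of the equilibrium |
|---|---|
| $\rho=0$ | The additive system |
| $0<\rho<\infty$, $w_*\notin(w_-,w_+)$ | A deterministic FBPDE with renormalized links |
| $0<\rho<\infty$, $w_*\in(w_-,w_+)$ | An FBPDE with Cauchy noise, random for nondegenerate initial states |
| $\rho=\infty$, $c>0$, $\mu\ne0$ | The game without long-range links |

For $p=3$, the critical scaling $0<\rho<\infty$ is exactly the one in which links and lattice edges have comparable weights.

The randomness has a strategic cause. A strong link displaces the populations at its ends, and the agents there anticipate the displacement. Each link thus carries a small game, which is singular at strength $w_*$. A few of the $M$ strengths lie within $O(1/M)$ of $w_*$, and each such link has an effect of order one on the whole network. Without control ($b=0$), the same network has a deterministic limit.

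Several ingredients have precedents. For uncontrolled diffusion, the renormalization of a shortcut was derived diagrammatically in [10, 11]. It is a discrete form of the capacity terms of Cioranescu and Murat [12] and of Boutet de Monvel and Khruslov [13]. Deterministic limits of many point interactions are proved in [14, 15], and [15, Remark 2.5] notes that many interactions of the other sign would destroy the coercivity used there. Random resonators with absorption are homogenized in [16]. Cauchy laws for resolvents go back to Lloyd [17]; see also [18].

The present problem is neither coercive nor self-adjoint, and the link responses are not absolutely summable in the limit. We use Foldy's multiple-scattering variables [19] and remove a small-jump cutoff, as is done for Lévy noise in [20]. The main step is to smooth the field seen by each link at a scale set by that link's response and to treat the remainder as a new unknown, loosely in the spirit of [21].

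Section 2 fixes notation and Section 3 defines the network. Section 4 constructs the limit system, and Section 5 proves convergence. Section 6 computes an exact law, and Section 7 concludes. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

Let $(\mathcal M,g)$ be a compact connected Riemannian manifold without boundary, of volume one and dimension $p\le3$. Fix $\gamma>0$, and let $P_t=e^{\gamma t\Delta_g/2}$, with kernel $P_t(\alpha,\beta)$. The bracket $\langle\cdot,\cdot\rangle$ denotes the spatial pairing of a function with a function or a measure, and $\|\cdot\|_2$ is the norm of $L^2(\mathcal M)$. Define
$$\mathsf B=C[0,T],\qquad \mathbf X=L^2(\mathcal M;\mathsf B),\qquad \mathbf D=L^1(0,T;L^2(\mathcal M)).$$
The norm of $\mathbf X$ dominates $\sup_t\|x_t\|_2$. Operators on $\mathsf B$ act on $\mathbf X$ pointwise in space. Convolution over $[0,t]$ is written $*$. For $d\in\mathbf D$ and $x\in\mathbf X$, put
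$$(d\star x)(t)=\int_0^t\langle d(s),x_{t-s}\rangle\,ds,\qquad\text{so that}\quad \|d\star x\|_{\mathsf B}\le\|d\|_{\mathbf D}\|x\|_{\mathbf X}.$$
Constants $C$ do not depend on $N$. A set of horizons is *discrete* if it has no accumulation point in $[0,\infty)$. Three standard facts are used.

**(F1)** Convolution with an $L^1$ kernel is compact on $\mathsf B$. It maps bounded sequences that converge in $L^2(0,T)$ to uniformly convergent sequences.

**(F2)** For an i.i.d. or Poisson family $(Y_e)$ in a Hilbert space, $\mathbb E\|\sum Y_e-\mathbb E\sum Y_e\|^2\le\mathbb E\sum\|Y_e\|^2$.

**(F3)** (Anselone [22].) Suppose that $K_N\to K$ strongly on a Banach space, that the images of the unit ball under all $K_N$ lie in one compact set, and that $I-K$ is invertible. Then $I-K_N$ is invertible for large $N$, the inverses converge strongly, and
$$\|(I-K_N)^{-1}\|\le2\big(1+\|(I-K)^{-1}\|\,\|K_N\|\big).$$

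## 3 Random Graph Model

### 3.1 Local Graph Interaction

Partition $\mathcal M$ into cells $A_1,\dots,A_N$ of volume $1/N$. Identify $\mathbb R^N$ with the step functions, and let $\Pi_N$ denote cell averaging. Let $\mathbf L_N$ be a symmetric graph Laplacian, with nonnegative off-diagonal entries and zero row sums. Put $P_t^N=e^{\gamma t\mathbf L_N}\Pi_N$.

**Assumption 1.** For every $t>0$, $\|P^N_t-P_t\|_{\mathcal L(L^2)}\to0$. For some $\kappa\in(0,1/16]$, $P_t^N(\alpha,\alpha)\le Ct^{8\kappa-2}$ for all $\alpha$ and $0<t\le1$.

The first condition gives a uniform spectral gap. Hence, for $P$ and for $P^N$ with $N$ large,
$$\|P_t\delta_\alpha\|_2\le C(1+t^{4\kappa-1}),\qquad \|P_t(\delta_\alpha-\delta_\beta)\|_2\le Ct^{4\kappa-1}\qquad(t>0).\tag{1}$$
Moreover,
$$\|P_t^N-P_t\|_{HS}^2\le\|P^N_t-P_t\|\,(\operatorname{tr}P^N_t+\operatorname{tr}P_t)\to0.\tag{2}$$
Define the *resistance* of the local graph by
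$$R_N=\int_0^1\max_\alpha P^N_t(\alpha,\alpha)\,dt.$$

**Example (lattice).** On the flat unit torus take $N=n^p$ and $(\mathbf L_Nx)_q=\frac{n^2}2\sum_{q'\sim q}(x_{q'}-x_q)$. The Fourier mode $k$, with $|k_i|\le n/2$, has eigenvalue $-n^2\sum_i(1-\cos(2\pi k_i/n))$. This is comparable to $-|k|^2$ and converges to $-2\pi^2|k|^2$. Thus Assumption 1 holds with $\kappa=1/16$, and $R_N\asymp1,\ \log N,\ N^{1/3}$ for $p=1,2,3$.

### 3.2 Global Graph Interaction

Let $K\ge0$ be a bounded kernel with $\int K(\alpha,\beta)\,d\beta=1$, and let $\mathbf G$ be its integral operator.

**Assumption 2.** There are $M=M_N\to\infty$ i.i.d. links $(\alpha_e,\beta_e,w_e)$. The position $(\alpha_e,\beta_e)$ has density $K$. The strength $w_e$ is independent of the position and has mean one. Its density $f$ is Lipschitz on $\mathbb R$ and is positive exactly on a bounded interval $(w_-,w_+)$ with $w_->0$.

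Put $\phi_e=\delta_{\alpha_e}-\delta_{\beta_e}$. For *one-way* links let $\iota_e=\delta_{\alpha_e}$. For *two-way* links assume that $K$ is symmetric and let $\iota_e=\phi_e/2$. The global mean field of a step function $x$ is
$$z=x-\frac1M\sum_ew_e\langle\phi_e,x\rangle\,\Pi_N\iota_e.\tag{3}$$
In both cases $\mathbb Ez=\Pi_N\mathbf Gx$. If every node has $M/N$ one-way links of strength one, then (3) is the neighbor average of [7]. Formula (3) remains meaningful when most nodes have no link.

Let $S_e(t)$ be $P_t^N(\alpha_e,\alpha_e)$ for one-way links, and the average of $P_t^N(\alpha_e,\alpha_e)$ and $P_t^N(\beta_e,\beta_e)$ for two-way links. Define
$$\rho_e=\frac1M\int_0^1S_e(t)\,dt\le \frac{R_N}M .$$

**Assumption 3.** $R_N=O(M)$, and the law of $(\alpha_e,\beta_e,\rho_e)$ converges weakly to a measure $\nu$.

The second condition always holds along a subsequence. On the lattice, $\rho_e=R_N/M$.

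## 4 LQG Hybrid Graph Mean Field Games

### 4.1 Model Setup

Each node carries an infinite population, and $\bar{\mathbf x}^N$ is the step function of population means. Let $z$ be its global mean field (3). An agent at node $q$ has dynamics and cost
$$dx_t=\big(ax_t+bu_t+cz_t^q+\gamma(\mathbf L_N\bar{\mathbf x}^N_t)_q\big)dt+\sigma\,dW_t,$$
$$\mathbb E\Big[\int_0^T\big(q_0(x_t-Hz^q_t-\eta)^2+ru_t^2\big)dt+q_T(x_T-Hz^q_T-\eta)^2\Big].$$
Throughout, $r>0$ and $c,q_0,q_T\ge0$. The initial means satisfy $\bar{\mathbf x}_0^N\to\bar{\mathbf x}_0\in H^2(\mathcal M)$ and $\mathbf L_N\bar{\mathbf x}^N_0\to\frac12\Delta_g\bar{\mathbf x}_0$ in $L^2$. For a given network, an *equilibrium* is a deterministic flow of means that is reproduced by the agents' optimal responses.

Put $\chi=b^2/r$, $h=\chi H$, $\mu=-(c+hq_T)$, and
$$(\mathcal Ry)(t)=q_Te^{a(T-t)}y(T)+q_0\int_t^Te^{a(s-t)}y(s)\,ds .$$
Each agent's problem is strictly convex, so the maximum principle is necessary and sufficient. Taking expectations shows that equilibria are exactly the solutions of the forward-backward system used in [7]:
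$$\partial_t\bar{\mathbf x}^N=(a+\gamma\mathbf L_N)\bar{\mathbf x}^N+cz-\chi\theta,\qquad\theta=\mathcal R(\bar{\mathbf x}^N-Hz-\eta).\tag{4}$$

Define two operators in time,
$$\mathcal C=c+h\mathcal R,\qquad \mathcal D=a+c-\chi(1-H)\mathcal R.$$
For either semigroup, with the corresponding initial state, write
$$d_\alpha(t)=P_t\delta_\alpha,\quad(\mathcal Px)(\alpha)=d_\alpha\star x,\quad\Phi_e(t)=P_t\iota_e,\quad\pi_e(t)=P_t(\alpha_e,\beta_e),$$
and $x^0_t=P_t\bar{\mathbf x}_0+\chi\eta\int_0^t\mathcal R1$. Then (4) becomes
$$x=x^0+\mathcal P\mathcal Dx-\sum_e\Phi_e*j_e,\qquad j_e=\frac{w_e}M\,\mathcal C\langle\phi_e,x\rangle .$$

Let $y_e=\langle\phi_e,x\rangle+S_e*j_e$ be the field at link $e$ with its self-interaction removed, and let $\mathcal S_e$ be convolution with $S_e/M$. Whenever the inverse exists,
$$j_e=\frac1M\tau_e(w_e)y_e,\qquad\tau_e(w)=(I+w\,\mathcal C\mathcal S_e)^{-1}w\,\mathcal C.\tag{5}$$
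Since $\langle\phi_e,\Phi_e\rangle=S_e-\pi_e$, system (4) is then equivalent to the *link system*
$$\begin{aligned}x&=x^0+\mathcal P\mathcal Ax-\sum_e\Phi_e*j_e,\qquad j_e=\mathsf T_ey_e,\\ y_e&=\langle\phi_e,x^0+\mathcal P\mathcal Ax\rangle-\sum_{e'\ne e}\langle\phi_e,\Phi_{e'}\rangle*j_{e'}+\pi_e*j_e,\end{aligned}\tag{6}$$
with $\mathcal A=\mathcal D$ and $\mathsf T_e=\tau_e(w_e)/M$. By (1), system (6) also makes sense for the continuum semigroup, any $\mathcal A\in\mathcal L(\mathbf X)$, and finitely many links with distinct endpoints.

### 4.2 Stability of Link Systems

**Definition 1.** A *cloud* is a finite i.i.d. or Poisson family of links, with sizes $\lambda_e>0$ and responses $\mathsf T_e=\xi_e\Lambda_e+\mathsf T_e^\circ\in\mathcal L(\mathsf B)$, that satisfies the following conditions.

* **(C1)** We have $|\xi_e|\le\lambda_e$, $\|\mathsf T^\circ_e\|\le C\lambda_e$ and $\|\Lambda_e\|_{\mathcal H}\le C$. Here $\mathcal H$ is a Hilbert space of operators with $\|\cdot\|_{\mathcal L(\mathsf B)}\le C\|\cdot\|_{\mathcal H}$. Given $(\alpha_e,\beta_e,\lambda_e,\Lambda_e)$, the scalar $\xi_e$ has a symmetric law.
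* **(C2)** For all $F\ge0$, $\ \mathbb E\sum_eF(\alpha_e,\beta_e,\lambda_e)\le C\int_{\mathcal M^2}\int_0^\infty F(\alpha,\beta,\lambda)\lambda^{-2}\,d\lambda$.
* **(C3)** For all $F\ge0$, $\ \mathbb E\sum_e\|\mathsf T^\circ_e\|F(\alpha_e,\beta_e,\lambda_e)\le C\int_{\mathcal M^2}\int_0^CF\big(\alpha,\beta,\tfrac1{Ms}\big)\,ds$.

Condition (C2) does not bound $\sum_e\lambda_e$, so cancellation must be used. For this purpose set
$$t_e=\lambda_e^{1/2},\quad\omega_e=\lambda_e^{1/2-\kappa},\quad\psi_e=P_{t_e}\phi_e,\quad d_e(t)=(P_t-P_{t+t_e})\phi_e,$$
and replace $y_e$ by the unknown $v_e=\omega_e(y_e-\langle\psi_e,x\rangle)$. Order the links by decreasing size, so that $U=(x,v)$ belongs to $\mathbf E=\mathbf X\oplus\ell^2(\mathsf B)$. Then $j_e=j_e^\circ+j_e'$, where
$$j^\circ_e=\mathsf T^\circ_e\langle\psi_e,x\rangle,\qquad j'_e=\xi_e\Lambda_e\langle\psi_e,x\rangle+\mathsf T_ev_e/\omega_e .$$
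For $d\in\mathbf D$ put
$$\mathsf Q_dU=d\star\mathcal Ax-\sum_e\langle\iota_e,d\rangle*j_e,$$
and let $\mathsf Q_d^{(e)}$ be the same expression without link $e$. System (6) becomes $U=U^0+\mathcal KU$. Here $U^0=(x^0,v^0)$ with $v^0_e=\omega_e\langle\phi_e-\psi_e,x^0\rangle$, and the rows of $\mathcal K$ are
$$(\mathcal KU)(\alpha)=\mathsf Q_{d_\alpha}U,\qquad(\mathcal KU)_e=\omega_e\Big[\mathsf Q^{(e)}_{d_e}U+\big(\langle\psi_e,\Phi_e\rangle+\pi_e\big)*j_e\Big].\tag{7}$$

Two approximations are needed. First, obtain $\mathcal K^\varepsilon$ and $U^{0,\varepsilon}$ by setting $j_e'$ and row $e$ to zero whenever $\lambda_e\le\varepsilon$. If all $\mathsf T_e^\circ$ vanish, this deletes the small links.

Second, let $E_n$ average over $2^n$ equal time intervals and project onto the first $n$ eigenfunctions of $\Delta_g$. These contractions of $\mathbf D$ converge strongly to the identity. Obtain $\mathcal K^{\varepsilon,n}$ from $\mathcal K^\varepsilon$ by replacing $d_\alpha,d_e$ with $E_nd_\alpha,E_nd_e$. It is compact by (F1).

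**Lemma 1.** *Consider a cloud with semigroup $P$ or $P^N$. In (a)–(c), discard the links of size greater than a fixed $\bar\lambda\ge1$; by (C2), there are none with probability at least $1-C/\bar\lambda$. The constants may depend on $\bar\lambda$, but depend on the cloud only through the constants in Definition 1.*

*(a) $\mathbb E\|\mathcal K\|^2+\mathbb E\|U^0\|^2\le C$.*

*(b) $\mathbb E\|\mathcal K-\mathcal K^\varepsilon\|^2+\mathbb E\|U^0-U^{0,\varepsilon}\|^2\le C\varepsilon^{2\kappa}$.*

*(c) For fixed $\varepsilon$, $\mathbb E\|\mathcal K^\varepsilon-\mathcal K^{\varepsilon,n}\|^2\to0$ as $n\to\infty$. For $P^N$, this holds with $\limsup_N$ taken first.*

*(d) For $\varphi\in L^2$, the functions $Y_e=\|\mathsf T_e^\circ\|\,|\langle\iota_e,\varphi\rangle|\,|\psi_e|$ satisfy*
$$\Big\|\mathbb E\sum Y_e\Big\|_2\le C\|\varphi\|_2,\qquad \mathbb E\sum\|Y_e\|_2^2\le CM^{-4\kappa}\|\varphi\|_2^2 .$$
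*The map $x\mapsto\sum\langle\iota_e,\varphi\rangle j_e^\circ$ from $\mathbf X$ to $\mathsf B$ has norm at most $\|\sum Y_e\|_2$.*

*Proof.* See Appendix A. ∎

### 4.3 Continuum Limit Dynamics

Replace $\mathcal S_e$ in (5) by a number $\rho\ge0$, and put $k=hw\rho/(1+cw\rho)$. Solving a scalar backward ODE gives
$$\begin{aligned}(\tau_\rho(w)y)(t)={}&\frac{cw\,y(t)}{1+cw\rho}+\frac{hq_0w}{(1+cw\rho)^2}\int_t^Te^{(a-kq_0)(s-t)}y(s)\,ds\\&+\frac{hq_Tw\,e^{(a-kq_0)(T-t)}}{(1+cw\rho)(1-\mu\rho w)}\,y(T).\end{aligned}\tag{8}$$
If $\mu\rho>0$, there is a pole at $w_*(\rho)=1/(\mu\rho)$. Its residue is
$$\Lambda_\rho y=y(T)\,\mathsf u_\rho,\qquad\mathsf u_\rho(t)=\mu w_*^2\,e^{(a+q_0/q_T)(T-t)}.$$
Otherwise set $w_*=\infty$ and $f(w_*)=0$. Note that $\mu>0$ forces $b\ne0$, $q_T>0$ and $H<0$.

Let $\mathcal T_\rho=\mathrm{p.v.}\int\tau_\rho(w)f(w)\,dw$, and let $\mathcal T_{\alpha\beta}$ be its conditional mean under $\nu$ given $(\alpha,\beta)$. Define the bounded operator
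$$(\mathcal Wx)(\alpha)=\int_{\mathcal M}K(\alpha,\beta)\,\mathcal T_{\alpha\beta}\big(x(\alpha)-x(\beta)\big)\,d\beta .$$
For either type of link, $\langle\varphi,\mathcal Wx\rangle=\int\langle\iota,\varphi\rangle\,\mathcal T_\rho\langle\phi,x\rangle\,d\nu$.

In the continuum we always take $\mathcal A=\mathcal D-\mathcal W$. Call $T$ *regular* if $I-\mathcal P\mathcal A$ is invertible on $\mathbf X$, and then let $\bar{\mathbf m}=(I-\mathcal P\mathcal A)^{-1}x^0$. If $\rho=0$ almost surely under $\nu$, then $\mathcal W=\mathcal C(I-\mathbf G)$, and $\bar{\mathbf m}$ solves the additive system of [7]:
$$\partial_t\bar{\mathbf m}=\big(a+c\mathbf G+\tfrac\gamma2\Delta_g\big)\bar{\mathbf m}-\chi\Theta,\qquad\Theta=\mathcal R\big((I-H\mathbf G)\bar{\mathbf m}-\eta\big).\tag{9}$$

Put $\nu_*=f(w_*(\rho))\,\nu$. Let $(\alpha_e,\beta_e,\rho_e,\xi_e)$ be the atoms of a Poisson process with intensity $\nu_*\otimes\xi^{-2}d\xi$, where $\xi\in\mathbb R\setminus\{0\}$. These are the jumps of a symmetric Cauchy noise. Give each atom the size $|\xi_e|$ and the response $\xi_e\Lambda_{\rho_e}$.

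The atoms with $|\xi_e|>\varepsilon$ form a cloud with $\mathsf T_e^\circ=0$ and $\dim\mathcal H=1$. Let $\mathbf m^\varepsilon$ solve its link system (6). In differential form,
$$\partial_t\mathbf m^\varepsilon=\big(\tfrac\gamma2\Delta_g+\mathcal D-\mathcal W\big)\mathbf m^\varepsilon+\chi\eta\mathcal R1-\sum_{|\xi_e|>\varepsilon}\xi_e\,y_e(T)\,\mathsf u_{\rho_e}(t)\,\iota_e .$$

**Theorem 1.** *Let $\nu$ be as in Assumption 3.*

1. *The non-regular horizons form a discrete set.*
2. *For regular $T$, $\mathbf m^\varepsilon$ almost surely exists and is unique. As $\varepsilon\to0$, it converges in probability in $\mathbf X$ to a limit $\mathbf m$.*
3. *The limit $\mathbf m$ is deterministic if and only if $\bar{\mathbf m}_T(\alpha)=\bar{\mathbf m}_T(\beta)$ holds $\nu_*$-almost everywhere, and then $\mathbf m=\bar{\mathbf m}$. If $\bar{\mathbf x}_0(\alpha)\ne\bar{\mathbf x}_0(\beta)$ on a set of positive $\nu_*$-measure, then $\mathbf m$ is random for all $T$ outside a discrete set.*

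*Proof.* **Part 1.** Rescale time to $[0,1]$. By (8), $\mathcal A$ is an entire function of $T$ with values in the bounded operators on $C([0,1];L^2)$. On that space $\mathcal P$ is compact, is analytic for $\operatorname{Re}T>0$, and has norm at most $|T|$. By the analytic Fredholm theorem, $I-\mathcal P\mathcal A$ is invertible there for all $T>0$ outside a discrete set. For such $T$ it is injective on $\mathbf X$. Lemma 1(c) for the empty cloud shows that $\mathcal P\mathcal A$ is compact on $\mathbf X$, so $T$ is regular.

**Part 2.** By Lemma 1(b), $\mathcal K^\varepsilon$ and $U^{0,\varepsilon}$ are Cauchy in norm, in probability. Denote the limits by $\mathcal K$ and $U^0$. The operator $\mathcal K$ is compact by Lemma 1(c). It suffices to prove that $I-\mathcal K$ and each $I-\mathcal K^\varepsilon$ are almost surely invertible. Then $\mathbf m$ is the first component of $(I-\mathcal K)^{-1}U^0$.

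Let $\mathcal K_{\le\delta}$ be built in the same way from the atoms of size at most $\delta$. By Lemma 1(b), it converges in probability, as $\delta\to0$, to the map $(x,v)\mapsto(\mathcal P\mathcal Ax,0)$. Hence $I-\mathcal K_{\le\delta}$ is invertible on an event $\Omega_\delta$ with $\mathbb P(\Omega_\delta)\to1$. This event depends only on the small atoms.

For the finitely many remaining atoms, return to the unknowns $y_e$. This conjugates $\mathcal K$ to
$$\mathcal K'+\sum_{|\xi_e|>\delta}\xi_eB_e .$$
Here $\mathcal K'$ is block triangular with diagonal blocks $\mathcal K_{\le\delta}$ and $0$, and each $B_e$ has rank at most one. None of these operators depends on the large $\xi_e$. These statements can be read off from (6) for each finite truncation, and they pass to the limit.

On $\Omega_\delta$, invertibility is therefore equivalent to the nonvanishing of a finite determinant. The determinant is a polynomial in the large $\xi_e$ and equals one at the origin. Given their number and all other variables, the large $\xi_e$ have a joint density. The determinant is thus almost surely nonzero, and we let $\delta\to0$. The same argument with no small atoms applies to $\mathcal K^\varepsilon$.

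**Part 3.** If the stated equality holds, then $\bar{\mathbf m}$ solves each truncated system with all $j_e=0$.

Conversely, suppose that $\mathbf m$ is almost surely equal to a fixed $\mathbf m_*$. Deleting the atoms with sizes in $(\delta,1]$ has the same effect on the law as conditioning on their absence, which has positive probability. The resulting solution is therefore still $\mathbf m_*$. By Lemma 1(b), it converges to $\mathbf m^1$ as $\delta\to0$, so $\mathbf m^1=\mathbf m_*$ almost surely.

With positive probability no atom has size above one, which gives $\mathbf m_*=\bar{\mathbf m}$. On the event that there is exactly one such atom $e$, (6) now gives $\Phi_e*j_e=0$. Pairing with an eigenfunction not annihilated by $\iota_e$ shows that $\Phi_e*\mathsf u_{\rho_e}\neq0$. Hence $j_e=0$ and $0=y_e(T)=\langle\phi_e,\bar{\mathbf m}_T\rangle$. The position of this atom has law proportional to $\nu_*$, which proves the criterion.

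Finally, the proof of Part 1 shows that $T\mapsto\langle\phi,\bar{\mathbf m}_T\rangle\in L^2(\nu_*)$ is meromorphic for $\operatorname{Re}T>0$. It tends to $\langle\phi,\bar{\mathbf x}_0\rangle$ as $T\downarrow0$. If this limit is nonzero, the positive zeros form a discrete set. ∎

## 5 Convergence Analysis in Sparse Limits

The first step is to compare one link of the finite network with (8).

**Lemma 2.** *Let Assumptions 1–3 hold and let $N$ be large. For every link position there are $w_e^*\in(0,w_++2]$ and an operator $\Lambda_e$ with the following properties, uniformly in the position.*

*(a) For $w\in[w_-,w_+]\setminus\{w_e^*\}$, $\tau_e(w)$ exists and $\|\tau_e(w)-\Lambda_e/(w-w_e^*)\|\le C$.*

*(b) $\|\Lambda_e\|_{\mathcal H_N}\le C$, where $\mathcal H_N$ is a Hilbert space as in (C1) that does not depend on $e$.*

*(c) If $w_*(\rho_e)>w_++1$, then $\Lambda_e=0$ and $w^*_e=w_++2$. Otherwise $w_e^*-w_*(\rho_e)\to0$, and $(\Lambda_e-\Lambda_{\rho_e})y\to0$ in $L^2(0,T)$ for each $y\in\mathsf B$.*

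*(d) The operator $\mathcal T_e=\mathrm{p.v.}\int\tau_e(w)f(w)\,dw$ satisfies $(\mathcal T_e-\mathcal T_{\rho_e})y\to0$ in $L^2(0,T)$ for each $y\in\mathsf B$. The map $\rho\mapsto\mathcal T_\rho$ is continuous.*

*Suppose instead of Assumption 3 that $\rho_e\to\infty$ uniformly, $c>0$ and $\mu\ne0$. Then $\tau_e(w)$ is uniformly bounded on $[w_-,w_+]$, and $\tau_e(w)y\to0$ in $L^2(0,T)$ uniformly in $w$ and the position.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let Assumptions 1–3 hold and let $T$ be regular. With probability tending to one, the game has a unique equilibrium, and*
$$\bar{\mathbf x}^N\ \longrightarrow\ \mathbf m\qquad\text{in law in }L^2(\mathcal M;C[0,T]).$$
*If Assumption 3 is replaced by the conditions that $\rho_e\to\infty$ uniformly, $c>0$ and $\mu\ne0$, the same statement holds with $\mathcal W=0$ and $\nu_*=0$.*

*Proof.* In the second case take $\Lambda_e=0$ and $w_e^*=w_++2$. The argument is then the same in both cases.

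**Step 1: the network is a cloud.** Put $s_e=w_e-w_e^*$ and $\lambda_e=1/(M|s_e|)$. Using independent auxiliary randomness, call link $e$ *balanced* with probability
$$\min\{f(w_e^*+s_e),f(w^*_e-s_e)\}\big/f(w_e^*+s_e).$$
Let $\xi_e=1/(Ms_e)$ for balanced links and $\xi_e=0$ otherwise. Put $\mathsf T_e^\circ=\tau_e(w_e)/M-\xi_e\Lambda_e$.

Given the position, $s_e$ has a bounded even subdensity on the balanced event, and there $M\|\mathsf T^\circ_e\|\le C$. On the complementary event its subdensity is at most $C|s|$, because $f$ is Lipschitz, and there $M\|\mathsf T_e^\circ\|\le C/|s_e|$. Together with Lemma 2(b), this proves (C1)–(C3). By symmetry,
$$\mathbb E[M\mathsf T_e^\circ\mid\alpha_e,\beta_e]=\mathcal T_e.\tag{10}$$
Write $\mathcal K_N,U_N^0$ for the data of this cloud, and $\mathcal K,U^0$ for those constructed in Theorem 1.

**Step 2: the large links.** Given the position, $Ms_e$ has density $M^{-1}f(w_e^*+u/M)$ at $u$. By Lemma 2(c), the points $(\alpha_e,\beta_e,\rho_e,Ms_e)$ converge in law to a Poisson process with intensity $\nu_*\otimes du$. The substitution $\xi=1/u$ gives the process of Section 4.3. By Skorokhod representation and the transfer theorem [23], all the networks can be realized on one space where this convergence is almost sure. We prove convergence in probability on that space.

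Fix $\varepsilon>0$, and call a link *large* if $\lambda_e>\varepsilon$. The large links eventually correspond one-to-one to the large atoms, and their parameters converge.

By (1), (2) and (C2), replacing $P^N$ by $P$ in $\psi_e,\Phi_e,d_e,\pi_e,v_e^0$ produces errors whose sum over the large links tends to zero in probability. The norms here are those of $L^2,\mathbf D,\mathbf D,L^1,\mathsf B$, respectively. For $P$, these objects depend continuously on $(\alpha,\beta,\lambda)$ when $\alpha\ne\beta$. Hence they converge to those of the corresponding atoms.

By Lemma 2, the responses of the large links stay bounded and converge to those of the atoms, strongly as maps from $\mathsf B$ to $L^2(0,T)$. Also $x_N^0\to x^0$ in $\mathbf X$, because
$$P_t^N\bar{\mathbf x}_0^N=\bar{\mathbf x}^N_0+\gamma\int_0^tP_s^N\mathbf L_N\bar{\mathbf x}^N_0\,ds.$$
Thus $U_N^{0,\varepsilon}\to U^{0,\varepsilon}$ in probability.

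**Step 3: the remaining links.** Let $\varphi$ be continuous. We claim that, for every $x\in\mathbf X$,
$$\sum_e\langle\iota_e,\varphi\rangle j_e^\circ\to\langle\varphi,\mathcal Wx\rangle\qquad\text{in }L^2(0,T),\text{ in probability.}\tag{11}$$
By Lemma 1(d), the maps on the left have norm at most $C\|\varphi\|_2+o_{\mathbb P}(1)$. It therefore suffices to take $x=\varphi'\otimes y$, with $\varphi'$ continuous and $y\in\mathsf B$. The variance is then $O(M^{-4\kappa})$, by (F2) and Lemma 1(d).

In the mean, replace $\langle\psi_e,\varphi'\rangle$ by $\langle\phi_e,\varphi'\rangle$. By (C3), the error is at most
$$C\int_0^C\big\|P^N_{(Ms)^{-1/2}}\varphi'-\varphi'\big\|_2\,ds .$$
This tends to zero, since $\|P^N_t\varphi'-\varphi'\|_2$ is bounded, is nondecreasing in $t$, and converges to $\|P_t\varphi'-\varphi'\|_2$. By (10), the remaining mean is $\mathbb E[\langle\iota_e,\varphi\rangle\langle\phi_e,\varphi'\rangle\mathcal T_ey]$. Lemma 2 identifies its limit and proves (11).

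The large links may be omitted from (11), because (C3) gives $\mathbb E\sum_{\lambda_e>\varepsilon}\|\mathsf T_e^\circ\|\le C/(M\varepsilon)$.

**Step 4: inversion.** Fix $\varepsilon$ and $n$. Every subsequence has a further subsequence along which Steps 2 and 3 hold almost surely, for all $x$ and for the finitely many eigenfunctions $\varphi$ involved. This uses the separability of $\mathbf X$ and the norm bound in Step 3.

By (1) and (2), $d_\alpha^N\to d_\alpha$ in $L^2(\mathcal M;\mathbf D)$. Consequently $\mathcal K_N^{\varepsilon,n}$ is a finite sum of maps $U\mapsto a_N\otimes(k_N*\ell_NU)$ in which:

* $a_N$ converges in $L^2(\mathcal M)\oplus\ell^2$;
* $k_N$ converges in $L^1(0,T)$;
* the maps $\ell_N:\mathbf E\to\mathsf B$ are uniformly bounded, and $\ell_NU$ converges in $L^2(0,T)$ for each $U$.

In the limit, (11) changes $\mathcal D$ into $\mathcal D-\mathcal W$. By (F1), $\mathcal K_N^{\varepsilon,n}\to\mathcal K^{\varepsilon,n}$ strongly, and the compactness hypothesis of (F3) holds.

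Given $\delta>0$, use Theorem 1 and Lemma 1(a) to choose $B\ge1$ such that, for each large $N$, the norms of $(I-\mathcal K)^{-1}$, $U^0$, $\mathcal K_N$ and $U^0_N$ are at most $B$ with probability at least $1-\delta$. Let $\vartheta>0$ be small in terms of $B$. By Lemma 1(b,c), choose $\varepsilon$ and then $n$ so that all approximation errors are at most $\vartheta$ with probability at least $1-\delta$, both for the limit and for large $N$.

Outside an event of probability $2\delta+o(1)$, (F3) now bounds $(I-\mathcal K_N^{\varepsilon,n})^{-1}$ by $2(1+4B^2)$. This bound does not depend on $\varepsilon$ or $n$. A Neumann series shows that $I-\mathcal K_N$ is invertible, and that
$$\big\|(I-\mathcal K_N)^{-1}U_N^0-(I-\mathcal K)^{-1}U^0\big\|\le C(B)\vartheta+o_{\mathbb P}(1).$$
Let $\vartheta\to0$ and then $\delta\to0$. ∎

**Corollary 1 (sharp threshold).** *Consider the lattice under Assumption 2, with $c>0$, $\mu\ne0$ and $\mathbf G\bar{\mathbf x}_0\ne\bar{\mathbf x}_0$. The equilibria converge to the solution of the additive system (9) for all sufficiently small $T$ if and only if $M/R_N\to\infty$.*

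*Proof.* Sufficiency is the case $\rho=0$ of Theorem 2. For necessity, pass to a subsequence with $R_N/M\to\rho\in(0,\infty]$. If $\rho<\infty$ and $w_*\in(w_-,w_+)$, the limit is random for small $T$ by Theorem 1.

Otherwise the limit is $\bar{\mathbf m}$. Let $\mathbf m^{\rm add}$ solve (9). Subtracting the two mild equations and using (8) gives
$$\lim_{T\downarrow0}\frac{\bar{\mathbf m}_T-\mathbf m^{\rm add}_T}T=\mu\Big(\int\frac{wf(w)\,dw}{1-\mu\rho w}-1\Big)(I-\mathbf G)\bar{\mathbf x}_0,$$
where the integral is read as zero if $\rho=\infty$. For finite $\rho$, the integral is less than one if $\mu<0$, greater than one if $w_+\le w_*<\infty$, and negative if $w_*\le w_-$. The right-hand side is therefore nonzero. ∎

## 6 An Exactly Solvable Case

Consider two-way links on the lattice, with $K\equiv1$, $R_N/M\to\rho\in(0,\infty)$ and $w_*\in(w_-,w_+)$. Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of mean-zero eigenfunctions, in any order, with $P_t\varphi_i=e^{-\ell_it}\varphi_i$. For regular $T$, let $\Gamma_i$ be the terminal value of the solution of the scalar problem
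$$\dot y=(-\ell_i+\mathcal D-\mathcal T_\rho)y+\mathsf u_\rho,\qquad y(0)=0.$$
Let $A$ be the terminal value of the solution for $i=1$ with $y(0)=1$ and no forcing. Put $\varsigma=\pi f(w_*)$.

**Theorem 3.** *In this setting, let $T$ be regular and $\bar{\mathbf x}_0=\varphi_1+\mathrm{const}$. Then $\langle\varphi_1,\bar{\mathbf x}^N_T\rangle$ converges in law to the Cauchy distribution with*
$$\text{center }\ \frac A{1+\varsigma^2\Gamma_1^2}\qquad\text{and scale }\ \frac{\varsigma|A\Gamma_1|}{1+\varsigma^2\Gamma_1^2}.$$
*Scale zero means a point mass. The scale is positive for all sufficiently small $T$.*

*Proof.* Take $n$ continuum links with independent uniform positions and responses $\xi_e\Lambda_\rho$, where the $\xi_e$ are independent centered Cauchy variables of scale $\varsigma/n$. These links form a cloud, uniformly in $n$. For each $\varepsilon$, those of size above $\varepsilon$ converge in total variation to the Poisson atoms of size above $\varepsilon$. By Lemma 1(b) and the invertibility of $I-\mathcal K$, the solutions $\mathbf m^{(n)}$ converge in law to $\mathbf m$. By Theorem 2, it suffices to find the limit law of $\langle\varphi_1,\mathbf m_T^{(n)}\rangle$.

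The functions $g_i(e)=\langle\phi_e,\varphi_i\rangle/\sqrt2$ are orthonormal on $\mathcal M^2$. Put
$$G_e=(I-\mathcal P\mathcal A)^{-1}(\Phi_e*\mathsf u_\rho).$$
Since $\mathcal W=\mathcal T_\rho$ on mean-zero functions, $G_e(T)=2^{-1/2}\sum_i\Gamma_ig_i(e)\varphi_i$. The $G_e$ are bounded in $\mathbf X$, so $\sum\Gamma_i^2<\infty$.

With $Y_e=y_e(T)$, system (6) becomes
$$\mathbf m^{(n)}=\bar{\mathbf m}-\sum_e\xi_eY_eG_e,\qquad Y_e=\sqrt2\,Ag_1(e)-\sum_{e'}B_{ee'}\xi_{e'}Y_{e'}.$$
For $e\ne e'$, we have $B_{ee'}=\sum_i\Gamma_ig_i(e)g_i(e')$ almost surely, with the series converging in $L^2$. The diagonal entry is the terminal value of $\langle\phi_e,\mathcal P\mathcal AG_e\rangle-\pi_e*\mathsf u_\rho$, which is square integrable. Thus $B$ is real and symmetric, and
$$\langle\varphi_1,\mathbf m_T^{(n)}\rangle=A\big(1-\Gamma_1Q(\xi)\big),\qquad Q(\xi)=g_1^\top\big(\operatorname{diag}(\xi)^{-1}+B\big)^{-1}g_1 .$$

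We now use Lloyd's argument [17]. When all $\xi_e$ lie in the upper half-plane, $Q$ is analytic and $\operatorname{Im}Q\ge0$. For $u>0$, the Poisson integral formula therefore gives
$$\mathbb E\big[e^{iuQ}\mid\text{positions}\big]=e^{iuQ_n},\qquad Q_n=\frac1n\,g_1^\top\Big(\frac1{i\varsigma}+\frac Bn\Big)^{-1}g_1 .$$
The inverse has norm at most $\varsigma$. For $e'\ne e$, the conditional mean of $B_{ee'}g_1(e')$ given link $e$ is $\Gamma_1g_1(e)$. A variance computation then gives
$$n^{-1}\,\mathbb E\big|n^{-1}Bg_1-\Gamma_1g_1\big|^2=O(1/n).$$
Hence $Q_n\to i\varsigma/(1+i\varsigma\Gamma_1)$ in probability. It follows that $Q$ converges to the Cauchy law whose center and scale are the real and imaginary parts of this number. This gives the stated parameters. Finally, $A\to1$ and $\Gamma_1/T\to\mu w_*^2$ as $T\downarrow0$. ∎

## 7 Conclusion

The additive FBPDE describes the hybrid game whenever the number of links is large compared with the resistance of the local graph. On lattices this threshold is sharp under the conditions of Corollary 1. At the threshold, each link is renormalized by the game played at its ends. When that game can be singular, independent links with bounded normalized strengths can produce a random macroscopic equilibrium.

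No convergence rates are claimed here. Finite populations at each node, repulsive drift $c<0$, and dimensions $p\ge4$ are not treated.

## Appendix A: Proof of Lemma 1

The spectral theorem and (1) give $\|d_e(t)\|_2\le Ct^{4\kappa-1}\min(1,t_e/t)$. If $\mathcal L$ denotes the generator of the semigroup, then
$$v_e^0(t)=-\omega_e\int_0^{t_e}\langle P_{t+s}\phi_e,\mathcal L\bar{\mathbf x}_0\rangle\,ds .$$
Consequently,
$$\|\psi_e\|_2\le C\lambda_e^{2\kappa-1/2},\qquad\omega_e\|d_e\|_{\mathbf D}+\|v_e^0\|_{\mathsf B}\le C\lambda_e^{1/2+\kappa}.\tag{12}$$
By (C2), for $F\ge0$,
$$\mathbb E\sum_{\lambda_e\le\varepsilon}\lambda_e^{1+2\kappa}F(\alpha_e,\beta_e)\le C\varepsilon^{2\kappa}\int_{\mathcal M^2}F.\tag{13}$$
These bounds prove the assertions about $U^0$.

**Part (d).** We have $|\psi_e|\le P_{t_e}(\delta_{\alpha_e}+\delta_{\beta_e})$. By (C3), pointwise on $\mathcal M$,
$$\mathbb E\sum Y_e\le C\int_0^CP_{(Ms)^{-1/2}}\big(|\varphi|+\|\varphi\|_{L^1}\big)\,ds .$$
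This gives the first bound. By (C1) and (12),
$$\|Y_e\|_2^2\le C\|\mathsf T_e^\circ\|\lambda_e^{4\kappa}\langle\iota_e,\varphi\rangle^2,$$
and (C3) gives the second. The operator bound is the Cauchy-Schwarz inequality.

**One test function.** Fix $\varphi\in L^2$ and $\varepsilon\le\bar\lambda$. Consider the map
$$U\mapsto\sum_{\lambda_e\le\varepsilon}\langle\iota_e,\varphi\rangle j_e'$$
from $\mathbf E$ to $\mathsf B$. Since $\|\mathsf T_e\|/\omega_e\le C\lambda_e^{1/2+\kappa}$, the part acting on $v$ has squared norm at most $C\sum_{\lambda_e\le\varepsilon}\lambda_e^{1+2\kappa}\langle\iota_e,\varphi\rangle^2$. The part acting on $x$ has norm at most
$$C\Big\|\sum_{\lambda_e\le\varepsilon}\xi_e\langle\iota_e,\varphi\rangle\,\psi_e\otimes\Lambda_e\Big\|_{L^2(\mathcal M;\mathcal H)} .$$
This sum is centered by (C1). By (12), its terms have squared norm at most $C\lambda_e^{1+4\kappa}\langle\iota_e,\varphi\rangle^2$. By (F2) and (13), the expected squared norm of the whole map is at most $C\varepsilon^{2\kappa}\|\varphi\|_2^2$.

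Apply this bound and part (d) with $\varphi=d(t)$, and integrate in $t$ using Minkowski's inequality. For deterministic $d\in\mathbf D$,
$$\mathbb E\|\mathsf Q_d\|^2\le C\|d\|_{\mathbf D}^2,\qquad\mathbb E\|\mathsf Q_d-\mathsf Q_d^\varepsilon\|^2\le C\varepsilon^{2\kappa}\|d\|^2_{\mathbf D},\tag{14}$$
where $\mathsf Q_d^\varepsilon$ omits $j_e'$ for $\lambda_e\le\varepsilon$. The same bounds hold for $\mathsf Q_{d_e}^{(e)}$ conditionally on link $e$, by independence or by the Mecke formula.

**Parts (a) and (b).** The squared norm of an operator into $\mathbf E$ is at most the integral over $\alpha$, plus the sum over $e$, of the squared norms of its rows. The rows indexed by $\alpha$ are controlled by (14), since $\|d_\alpha\|_{\mathbf D}\le C$.

In row $e$ of (7), the first term has conditional mean square at most $C\lambda_e^{1+2\kappa}$, by (12) and (14). Since $\omega_e\|j_e\|\le C\lambda_e\|U\|$, the second term has norm at most
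$$C\lambda_e^{1/2+2\kappa}\big(1+\|\pi_e\|_{L^1}\big).$$
By (1), $\|\pi_e\|_{L^1}$ is a square-integrable function of the position. Summing with (13) proves (a).

The same sum shows that the rows with $\lambda_e\le\varepsilon$ contribute at most $C\varepsilon^{2\kappa}$. The second bound in (14) handles the change in all other rows. This proves (b).

**Part (c).** Apply (14) to $(I-E_n)d$. With (C2), this gives
$$\mathbb E\|\mathcal K^\varepsilon-\mathcal K^{\varepsilon,n}\|^2\le C\int_{\mathcal M}\|(I-E_n)d_\alpha\|_{\mathbf D}^2+C_\varepsilon\int_{\mathcal M^2}\int_\varepsilon^{\bar\lambda}\|(I-E_n)d_e\|^2_{\mathbf D}\,d\lambda,$$
where $d_e$ is regarded as a function of $(\alpha,\beta,\lambda)$. By (1) and (2), the right-hand side for $P^N$ converges to the one for $P$. The latter tends to zero as $n\to\infty$ by dominated convergence. ∎

## Appendix B: Proof of Lemma 2

Write $\mathcal S=\mathcal S_e$ and $\rho=\rho_e$. Under Assumption 3, all estimates below are uniform in the position and in $w\in[0,w_++2]$.

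**The drift part.** We can write $S_e(t)/M=u^\top e^{-tV}u$ for a vector $u$ and a positive semidefinite matrix $V$. Put
$$\mathsf r(t)=cw\,u^\top e^{-t(V+cwuu^\top)}u\ge0 .$$
Duhamel's formula gives $\mathsf r=cwS_e/M-cw\,\mathcal S\mathsf r$. Hence
$$J:=(I+cw\mathcal S)^{-1}=I-\mathsf r*,\qquad0\le\mathsf r\le cwS_e/M.\tag{15}$$
Thus $J$ is uniformly bounded on $\mathsf B$ and on $L^2(0,T)$. So are its first two derivatives in $w$, because $\partial_wJ=-cJ\mathcal SJ$.

For each $\delta>0$, the kernels $S_e/M$ and $\mathsf r$ are $O(1/M)$ on $[\delta,\infty)$. Therefore $(\mathcal S-\rho)y$ and $J(\mathcal S-\rho)y$ stay bounded and tend to zero uniformly on $[\delta,T]$. This is uniform over bounded equicontinuous sets of $y$.

Put $\bar J=(1+cw\rho)^{-1}$ and $\mathsf Y=L^2([0,T],dt+\delta_T)$. We have
$$J\mathcal S-\rho\bar J=\bar JJ(\mathcal S-\rho),\qquad J-\bar J=-cw\bar JJ(\mathcal S-\rho).\tag{16}$$
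Both operators therefore tend to zero strongly from $\mathsf B$ to $\mathsf Y$, and in norm from $H^1(0,T)$ to $\mathsf Y$.

**The strategic part.** In the equation $j=w\mathcal C(y-\mathcal Sj)$, substitute $j=cwJy+J\tilde j$. The equation becomes $F\tilde j=wh\mathcal RJy$, where $F=I+wh\mathcal RJ\mathcal S$ acts on $H^1(0,T)$. Consequently,
$$\tau_e(w)=cwJ+whJF^{-1}\mathcal RJ.\tag{17}$$
Since $\mathcal R:\mathsf Y\to H^1$ is bounded, (16) gives $F=I+k\mathcal R+o(1)$ in norm, with $k=hw\rho\bar J$.

Write $\mathcal R=\mathcal V+q_T\,\mathsf e\otimes\delta_T$, where $\mathsf e(t)=e^{a(T-t)}$ and $\mathcal V$ is the Volterra part. The operator
$$F_0=F-kq_T\,\mathsf e\otimes\delta_T=I+k\mathcal V+o(1)$$
has a uniformly bounded inverse, and $(I+k\mathcal V)^{-1}$ preserves terminal values. The rank-one inversion formula turns (17) into
$$\tau_e(w)=cwJ+whJF_0^{-1}\mathcal RJ-\frac{(hw)^2\rho q_T}{D(w)}\,\big(JF_0^{-1}\mathsf e\big)\otimes\big(\delta_TF_0^{-1}\mathcal RJ\big),\tag{18}$$
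where
$$D(w)=(1+cw\rho)\big(1+kq_T(F_0^{-1}\mathsf e)(T)\big)=1-\mu\rho w+o(1).$$
The function $D$ and all operator factors in (18) have two bounded derivatives in $w$. By interpolation, $D'=-\mu\rho+o(1)$.

If $w_*(\rho)>w_++1$, then $D$ is bounded below on $[0,w_+]$, and we make the choice stated in (c). Otherwise $\mu\rho\ge1/(w_++1)$. Then $D$ has exactly one zero $w_e^*=w_*(\rho)+o(1)$, and $Z_e(w)=(w-w_e^*)\tau_e(w)$ is uniformly bounded and Lipschitz. Taking $\Lambda_e=Z_e(w_e^*)$ proves (a).

Formula (18) also holds for $\tau_\rho$, with $\mathcal S$ replaced by $\rho$. Comparing the two by (16) proves (c). In the case with a pole,
$$\mathcal T_e=\int_0^\infty\frac{(Z_ef)(w_e^*+s)-(Z_ef)(w^*_e-s)}s\,ds,$$
and the integrand is uniformly bounded with bounded support. Dominated convergence proves (d), including the continuity of $\mathcal T_\rho$. Without a pole, (d) follows directly from (18).

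**The Hilbert norm.** Let $\zeta(t)=1+M^{-1}\max_\alpha P_t^N(\alpha,\alpha)$, so that $\int_0^T\zeta\le C$ and $\mathsf r\le C\zeta$. Define Hilbert norms by
$$\|y\|_{\mathsf Y_N}^2=y(T)^2+\int_0^T\zeta(T-t)y(t)^2dt,\qquad\|y\|^2_{\mathsf U_N}=y(0)^2+\int_0^T\frac{\dot y(t)^2}{\zeta(t)}\,dt .$$
The embeddings $\mathsf U_N\hookrightarrow\mathsf B\hookrightarrow\mathsf Y_N$ are uniformly bounded. Let $\mathcal H_N$ be the space of Hilbert-Schmidt operators from $\mathsf Y_N$ to $\mathsf U_N$.

By (15) and Cauchy-Schwarz, $J:\mathsf Y_N\to\mathsf Y$ is uniformly bounded. The identity
$$\partial_t(Jy)=\dot y-\mathsf r*\dot y-\mathsf r\,y(0)$$
shows the same for $J:H^1\to\mathsf U_N$. The rank-one operator in (18) is therefore bounded in $\mathcal H_N$, which proves (b).

**The case $\rho_e\to\infty$.** Let $c>0$ and $w\in[w_-,w_+]$. The Laplace transforms satisfy $\hat{\mathsf r}=cw\hat S_e/(M+cw\hat S_e)$. Hence $\int_0^\infty\mathsf r\le1$ and $\hat{\mathsf r}(1)\to1$, so $\mathsf r$ is an approximate identity. It follows that $\|J\|\le2$, and that $J\to0$ in the two senses stated after (16). Thus
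$$F=I+\frac hc\mathcal R(I-J)\to I+\frac hc\mathcal R$$
in norm. The limit is invertible because $1+hq_T/c=-\mu/c\ne0$. The last assertion of the lemma follows from (17). ∎
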